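\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{auxlemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\begin{document}

\title{A Short Proof of the Limit Theorem for Kaplan--Meier Tests of Treatment Effect Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

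\begin{abstract}
This article gives a short proof of the functional central limit theorem behind the tests of Sant'Anna (2021) for treatment effect heterogeneity with right-censored outcomes. In place of Kaplan--Meier integrals, we linearize a single Kaplan--Meier weight. Divided by its population counterpart, the weight has mean at most one and is at least one plus a Nelson--Aalen error. These two one-sided bounds give an expansion in mean, which dominated convergence carries to the end of the support. The interaction with the estimated propensity score is then negligible by a one-line bound. No limit theorem for Kaplan--Meier or series logit estimators is quoted. The proof allows ties and does not use the original smoothness assumption on the conditional outcome distributions.

\medskip
\noindent\textbf{\textit{Keywords:}} Empirical process; inverse probability weighting; Kaplan--Meier weights; right censoring; series logit.
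\end{abstract}

\section{Introduction}

A program can leave the overall distribution of an outcome unchanged and still matter for particular groups. Tests that look for such effects have become a regular part of policy evaluation, see e.g.\ \citet{Crump}. For right-censored durations, \citet{SA21} builds such tests from an empirical process in which every completed spell is weighted twice, by a Kaplan--Meier (KM) weight and by the inverse of a series logit propensity score. His main result, Theorem 1, is the weak convergence of this process under the null hypothesis over the whole identified range of the outcome. The result is delicate because the censoring weights may be unbounded near the end of that range, the convergence must be uniform, and the KM integrand contains a nonparametric estimate.

In this article, we give a short proof of that theorem and of the uniform linear representation behind it, his Lemma 3. The printed influence function and moment conditions have to be normalized within treatment arms, and the former has to be adjusted at atoms of the censoring distribution. Remark \ref{rem:formula} and Appendix \ref{app:assumptions} show that this reading is forced.

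The argument has three parts. First, we expand the ratio $\rho$ of one KM weight to its population counterpart. A binomial identity gives $\E\rho\le1$, and the inequality $\log a\le a-1$ bounds $\rho$ from below. A variable with nonpositive mean is controlled in $L_1$ by its negative part, so the higher-order terms of the product never have to be estimated. Second, the expansion shows that the absolute errors of all the weights add up to $\Op(n^{-1/2})$. This separates the two estimation problems: their interaction vanishes as soon as the propensity score estimator is uniformly consistent. Third, the effect of the series logit estimator is computed with known censoring weights, where it reduces to an orthogonal projection.

The work closest to ours is that on which \citet{SA21} builds.\footnote{His proofs are in a supplementary appendix, and we have not examined them. Our comparison is with the results that his main text names as its basis. Numbered references are to the version dated February 8, 2020.} \citet{Stute95,Stute96} linearizes the KM integral of a fixed function by means of $U$-statistic expansions and a truncation argument, and \citet{Sellero} obtain a representation that is uniform over a class of functions. \citet{SA16} allows an estimated integrand, under a Donsker condition on a class indexed by the nuisance function and an assumed expansion of the first step. \citet{Akritas} uses the martingale methods of \citet{Gill83} to treat one integrand without covariates, under a weaker moment condition than Stute's. For uncensored outcomes, the effect of the series logit estimator is derived by \citet{HIR}, and uniform versions appear in \citet{DH} and \citet{LS}; these papers assume smooth outcome regressions. We use none of these results. We also need no $U$-process inequality, no bound on the KM estimator that is uniform in time, and no entropy bound for a class containing the estimated propensity score.

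Several ingredients are borrowed. The inverse-probability form of the KM weights is discussed by \citet{SD}, and the martingale form of the censoring correction is familiar from \citet{BT}. The bound $\E\rho\le1$ is a pointwise form of the inequality of \citet{Mauro}, which we prove again so as to allow ties. Passing from a one-sided bound to an $L_1$ bound is the device of \citet{Scheffe}. We locate the logit estimator by a standard concavity argument, see \citet{Portnoy} and \citet{HIR}, and we handle the series space as in \citet{Newey94,Newey97}. Our contribution is the $L_1$ expansion of a single weight and the short route from it to the theorem.

Section \ref{sec:setup} describes the testing problem, Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:assumptions} lists the regularity conditions. Appendix \ref{app:proofs} states the four textbook facts we use and contains all proofs.

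\medskip
\textbf{Notation}: $\Pn$ is the average over the $n$ sampled units, and $\Gn f=\sqrt n(\Pn f-\E f)$. Inequalities between vectors hold coordinatewise. We write $|\cdot|$ for the Euclidean (for matrices, Frobenius) norm, $\|\cdot\|_2$ for the $L_2(\Pp)$ norm, and $\|\cdot\|_\infty$ and $\|\cdot\|_\W$ for suprema over the covariate support and over $\W$. For a measure $\Lambda$, $\Lambda\{u\}$ is its mass at $u$ and $\Lambda^c$ is its continuous part. We set $0/0=0$. Weak convergence in $\ell^\infty(\W)$, as in \citet{VW}, is denoted by $\Rightarrow$.

\section{The test of no conditional distributional effect}\label{sec:setup}

\subsection{Framework}

Each unit has a treatment $T\in\{0,1\}$, covariates $\X$ with support $\mathcal X\subset\mathbb R^k$, potential outcomes $Y(0),Y(1)$ and potential censoring times $C(0),C(1)$. Put $Y=Y(T)$, $C=C(T)$, $Q=\min(Y,C)$ and $\delta=1\{Y\le C\}$. We observe $O=(Q,\delta,T,\X)$ for $n$ independent and identically distributed (iid) units. Let $p(\x)=\Pp(T=1\mid\X=\x)$, $\pi_1=p$ and $\pi_0=1-p$. The following assumptions are in force throughout.

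\begin{assumption}\label{as:unconf}
$(Y(0),Y(1),C(0),C(1))\indep T\mid\X$, and $\varepsilon\le p(\X)\le1-\varepsilon$ a.s.\ for some $\varepsilon>0$.
\end{assumption}

\begin{assumption}\label{as:cens}
$(Y(0),Y(1))\indep(C(0),C(1))\mid T$, and for $t=0,1$,
\[
\Pp(Y(t)\le C(t)\mid\X,T,Y(t))=\Pp(Y(t)\le C(t)\mid T,Y(t))\quad a.s.
\]
\end{assumption}

\begin{assumption}\label{as:end}
The smaller of the upper endpoints of the supports of $Y(t)$ and $C(t)$ has the same value $\tau\le\infty$ for $t=0,1$. If $\Pp(Y(t)=\tau)>0$, then $\Pp(C(t)\ge\tau)>0$.
\end{assumption}

The first two are Assumptions 2.1 and 2.2 of \citet{SA21}. The third follows from the standing conventions of his Section 2.1. Outcomes and censoring times may have atoms, including common ones.

\subsection{The null hypothesis as a moment restriction}

Let $F_t(\cdot\mid\X)$ be a regular conditional distribution function of $Y(t)$. The null hypothesis is
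\[
H_0:\quad F_1(y\mid\X)=F_0(y\mid\X)\ \text{ a.s., for every }y\le\tau .
\]
For $z=(y,\x)$ in $\W=[-\infty,\tau]\times\mathcal X$, put $I^t(z)=\Pp(Y(t)\le y,\X\le\x)$ and $I=I^1-I^0$. Under $H_0$, $I$ vanishes on $\W$. Let $G_t$ be the distribution of $C$ given $T=t$, and define
\[
K_t(u)=\Pp(C\ge u\mid T=t),\qquad
w_t=\frac{1\{T=t\}\,\delta}{K_t(Q)},\qquad
\phi_{t,z}(Q,\X)=\frac{1\{(Q,\X)\le z\}}{\pi_t(\X)} .
\]
We omit the arguments $Q$ and $\X$ when no confusion can arise.

\begin{lemma}\label{lem:ident}
For $z=(y,\x)\in\W$, $\E[w_t\phi_{t,z}\mid\X]=F_t(y\mid\X)1\{\X\le\x\}$ a.s. In particular, $\E[w_t\phi_{t,z}]=I^t(z)$.
\end{lemma}

\subsection{The test process}

Let $\mathcal P_L$ be the span of the first $L$ monomials in $\x$, listed by nondecreasing total degree, and let $\mathcal L(a)=e^a/(1+e^a)$. The series logit estimator is $\hat p=\mathcal L(\hat g)$, where $\hat g$ maximizes
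\[
\Pn\big[T\log\mathcal L(h(\X))+(1-T)\log\{1-\mathcal L(h(\X))\}\big]
\]
over $h\in\mathcal P_L$. We will see that a maximizer exists with probability tending to one. Put $\hat\pi_1=\hat p$ and $\hat\pi_0=1-\hat p$.

Order the $n_t$ units of arm $t$ by $Q$, placing uncensored units first in a tie, and let $[i]$ denote the unit of rank $i$. The test process is $\hat I_n=\hat I_n^1-\hat I_n^0$, where
\[
\hat I^t_n(z)=\frac{n_t}{n}\sum_{i=1}^{n_t}W_{in_t}\frac{1\{(Q_{[i]},\X_{[i]})\le z\}}{\hat\pi_t(\X_{[i]})},\qquad
W_{in_t}=\frac{\delta_{[i]}}{n_t-i+1}\prod_{j<i}\Big(\frac{n_t-j}{n_t-j+1}\Big)^{\delta_{[j]}} .
\]
The test statistics are $KS_n=\sqrt n\|\hat I_n\|_\W$ and $CvM_n=n\int_\W\hat I_n^2\,d\hat H_n$, where $\hat H_n$ is the empirical version of the law $H$ of $(Q,\X)$.

It is convenient to remove the ordering. Fix an arm $t$, and drop it from the notation until Section \ref{sec:rep}. For unit $j$, define the censoring count and the indicator of being at risk of censoring,
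\[
N_j(u)=1\{T_j=t,\ \delta_j=0,\ Q_j\le u\},\qquad J_j(u)=1\{T_j=t,\ Y_j>u,\ C_j\ge u\}.
\]
Both are observed, since $J_j(u)=1\{T_j=t,Q_j>u\}+N_j\{u\}$. Let
\begin{equation}\label{eq:rho}
\rho_i(y)=K(y)\prod_{u<y}\bigg(1-\frac{\sum_{j\ne i}N_j\{u\}}{1+\sum_{j\ne i}J_j(u)}\bigg)^{-1}.
\end{equation}
The function $\rho_i(\cdot)$ is independent of $O_i$. Writing $n_t/(n_t-i+1)$ as a telescoping product gives
\[
n_tW_{in_t}=\delta_{[i]}\prod_{j<i}\Big(\frac{n_t-j+1}{n_t-j}\Big)^{1-\delta_{[j]}} .
\]
The factors of the units censored at a given time $u<Q_{[i]}$ telescope in turn to the corresponding factor of \eqref{eq:rho}, in which the added $1$ counts the weighted unit itself. Therefore, with $\hat\rho_i=\rho_i(Q_i)$ and $\hat\sigma=\pi_t/\hat\pi_t$,
\begin{equation}\label{eq:product}
\hat I_n^t(z)=\Pn[\,w\,\phi_z\,\hat\rho\,\hat\sigma\,].
\end{equation}

\section{Asymptotic Theory}\label{sec:theory}

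\subsection{Expansions of the two estimated weights}

Let $\Lambda(du)=G(du)/K(u)$ be the censoring hazard, and put
\[
\bar H(u)=\Pp(Q>u,T=t),\qquad M_j(du)=N_j(du)-J_j(u)\Lambda(du).
\]
Call $y$ \emph{attainable} if $\Pp(Q\ge y,T=t)>0$. For such $y$, both $K$ and $\bar H$ are bounded away from zero on $(-\infty,y)$. Define
\[
\ell_j(y)=\int_{u<y}\frac{M_j(du)}{\bar H(u)},\qquad c(y)=\int_{u<y}\frac{\Lambda(du)}{\bar H(u)} .
\]
For a generic unit we write $M$ and $\ell(y)$. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:weight}
For every attainable $y$, the quantity
\[
\sqrt n\;\E\Big|\rho_i(y)-1-\frac1n\sum_{j\ne i}\ell_j(y)\Big|
\]
tends to zero as $n\to\infty$, and it is at most $5\sqrt{c(y)}$ for every $n$.
\end{lemma}

One of the moment conditions in Appendix \ref{app:assumptions} says that the bound $5\sqrt c$ is integrable. Lemma \ref{lem:weight} can therefore be integrated over the whole range of the outcome. To state the result, let
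\[
\gamma(u;z)=\frac{\E[w\phi_z1\{Q>u\}]}{\bar H(u)},\qquad \beta_z=\int\gamma(u;z)\,M(du).
\]

\begin{lemma}\label{lem:km}
Under Assumption \ref{as:mom}, $\beta_z$ is well defined and has mean zero, $\Pn[w|\hat\rho-1|]=\Op(n^{-1/2})$, and, uniformly in $z\in\W$,
\[
\sqrt n\,\Pn[w\phi_z(\hat\rho-1)]=\Gn\beta_z+\op(1).
\]
\end{lemma}

The effect of estimating the propensity score involves the function
\[
\alpha_z(\X)=\frac{p(\X)-t}{p(\X)(1-p(\X))}\,F_t(y\mid\X)\,1\{\X\le\x\},
\]
whose first factor is $-1/p$ in the treated arm and $1/(1-p)$ in the control arm.

\begin{lemma}\label{lem:ps}
Under Assumptions \ref{as:X}--\ref{as:mom}, $\|\hat\sigma-1\|_\infty=\op(1)$ and, uniformly in $z\in\W$,
\[
\sqrt n\,\Pn[w\phi_z(\hat\sigma-1)]=\Gn[\alpha_z\,(T-p)]+\op(1).
\]
\end{lemma}

\subsection{Uniform linear representation}\label{sec:rep}

We now restore the index of the arm and set
\begin{equation}\label{eq:psi}
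\eta_t(z)=w_t\phi_{t,z}+\beta_{t,z},\qquad
\psi(z)=\eta_1(z)-\eta_0(z)+(\alpha_{1,z}-\alpha_{0,z})(T-p).
\end{equation}
By Lemmas \ref{lem:ident} and \ref{lem:km}, $\E\psi(z)=I(z)$.

\begin{lemma}\label{lem:rep}
Under Assumptions \ref{as:X}--\ref{as:mom}, $\|\sqrt n(\hat I_n-I)-\Gn\psi\|_\W=\op(1)$.
\end{lemma}

\subsection{Limit distribution under the null}

\begin{theorem}[\citealp{SA21}, Theorem 1]\label{thm:main}
Let Assumptions \ref{as:unconf}--\ref{as:end} and \ref{as:X}--\ref{as:mom} hold. Under $H_0$,
\[
\sqrt n\,\hat I_n\Rightarrow C_\infty\quad\text{in }\ell^\infty(\W),
\]
where $C_\infty$ is a tight centered Gaussian process with covariance $\E[\psi(z_1)\psi(z_2)]$. Without $H_0$, the same holds for $\sqrt n(\hat I_n-I)$, with covariance $\operatorname{Cov}(\psi(z_1),\psi(z_2))$.
\end{theorem}

\begin{corollary}\label{cor:tests}
Under $H_0$ and the same assumptions, $KS_n\overset{d}{\to}\|C_\infty\|_\W$ and $CvM_n\overset{d}{\to}\int_\W C_\infty^2\,dH$.
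\end{corollary}

\begin{remark}\label{rem:formula}
\citet[(3.1)--(3.6)]{SA21} writes $\eta_t$ with Stute's one-sample functions $\gamma_{t,0},\gamma_{t,1},\gamma_{t,2}$. These apply within arm $t$. The denominator printed as $1-H_t$ must thus be read as $\bar H_t$, and the two correction terms apply to units with $T=t$. Let $H_{t,0}(du)=\Pp(Q\in du,\delta=0,T=t)$. If $G_t$ is continuous, then $H_{t,0}(du)/\bar H_t(u)=\Lambda_t(du)$, and his definitions become
\[
\gamma_{t,0}=1/K_t,\qquad \gamma_{t,1}=\gamma_t,\qquad \gamma_{t,2}(Q;z)=\int_{u<Q}\gamma_t(u;z)\Lambda_t(du).
\]
Hence \eqref{eq:psi} is his formula,
\[
\eta_t(z)=1\{T=t\}\big[\phi_{t,z}\,\gamma_{t,0}(Q)\,\delta+(1-\delta)\gamma_{t,1}(Q;z)-\gamma_{t,2}(Q;z)\big].
\]
His representation requires the first term to have mean $I^t(z)$ for every $z$, and this forces $\gamma_{t,0}=1/K_t$ at almost every uncensored outcome. Beyond an atom of $G_t$, the printed exponential for $\gamma_{t,0}$ exceeds $1/K_t$, so the formulas need an adjustment for ties. The martingale form \eqref{eq:psi} includes it. Since a square-integrable influence function is a.s.\ unique, Lemma \ref{lem:rep} leaves no other choice for $\psi$.
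\end{remark}

\section{Conclusion and Further Work}\label{sec:conclusion}

We have derived the null distribution of the two-step KM process from an $L_1$ expansion of one KM weight. Because the expansion is in absolute mean, it treats all bounded integrands at once and leaves the propensity score to be analyzed with known censoring weights. We have not revisited the results of \citet{SA21} on power, the bootstrap, average effects or instrumental variables. The bound in Lemma \ref{lem:weight} holds for every sample size and every distribution, so it may help with the expansions uniform in the data generating process that he asks for in his conclusion.

\appendix

\section{Technical Assumptions}\label{app:assumptions}

\begin{assumption}\label{as:X}
$\mathcal X$ is a product of $k$ compact intervals, on which $\X$ has a density bounded above and away from zero.
\end{assumption}

\begin{assumption}\label{as:p}
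The function $p$ is $s$ times continuously differentiable on $\mathcal X$, with $s\ge13k$. Moreover $L\sim an^v$, where $a>0$ and $1/(s/k-2)<v<1/11$.
\end{assumption}

\begin{assumption}\label{as:mom}
For $t=0,1$, $\E[w_t^2]<\infty$ and $\E[w_t\sqrt{c_t(Q)}\,]<\infty$.
\end{assumption}

Assumptions \ref{as:X} and \ref{as:p} are Assumptions A.2, A.4 and A.5 of \citet{SA21}. His Assumption A.3, on the smoothness of $F_t(y\mid\cdot)$, is not needed.

Assumption \ref{as:mom} follows from his Assumption A.6, normalized within arms and evaluated at the upper corner of $\W$. Indeed, his first condition bounds $\E[w_t^2]$ because $\gamma_{t,0}\ge1/K_t$. His second gives $\E[1\{T=t\}\sqrt{C_t(Y)}\,]<\infty$, where, up to a constant factor,
\[
C_t(y)=\int_{u<y}\frac{G_t(du)}{\bar H_t(u)\,\Pp(C>u\mid T=t)}\ \ge\ c_t(y),
\]
and $\E[w_t\mid Y,T]\le1\{T=t\}$.

The normalization cannot be omitted. Read literally, the printed denominators $1-\Pp(Q\le u,T=t)$ and $1-\Pp(C\le u,T=t)$ are at least $\Pp(T\ne t)$. His Assumption A.6 would then always hold, and the theorem would be false. To see this, take all variables independent, with $\X$ uniform on $[0,1]$, $T$ a fair coin, and $Y(t)$ and $C(t)$ exponential with rates $1$ and $3$. Then $H_0$ holds, and $\delta$ is independent of $Q$ with mean $1/4$. Given $n_1$, the logarithm of the product in $W_{n_1n_1}$ has mean $-\frac14\log n_1$ and bounded variance. So $\sqrt n\,\hat I_n(\cdot,1)$ has a jump larger than $n^{1/5}$ with probability at least $1/4-o(1)$, and it is not tight.

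\section{Proofs}\label{app:proofs}

\subsection{Standard tools}

We use the following four facts without proof.

\begin{itemize}
\item[(F1)] \emph{Hazard calculus} \citep[Chapters 1--3]{FH}. Let $C_j$ be iid with $K(u)=\Pp(C_j\ge u)$ and hazard $\Lambda$, and let $K(y)>0$. Then $K(y)=e^{-\Lambda^c(-\infty,y)}\prod_{u<y}(1-\Lambda\{u\})$. If the processes $h_j$ are bounded and predictable for the filtration generated by all the $1\{C_j\le u\}$, then
\[
\sum_j\int_{u<y}h_j(u)\big[1\{C_j\in du\}-1\{C_j\ge u\}\Lambda(du)\big]
\]
has mean zero and variance $\sum_j\int_{u<y}\E[h_j(u)^21\{C_j\ge u\}](1-\Lambda\{u\})\Lambda(du)$.

\item[(F2)] \emph{Bracketing} \citep[Theorem 19.5 and Corollary 19.35]{vdV}. Let $\mathcal F$ have a square-integrable envelope $B$ and $L_2$ bracketing numbers $N_{[\,]}(\zeta)$. If $\int_0^{\|B\|_2}\sqrt{1+\log N_{[\,]}(\zeta)}\,d\zeta$ is finite, then $\mathcal F$ is Donsker, and $\E\sup_{\mathcal F}|\Gn f|$ is at most a universal multiple of this integral.

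\item[(F3)] \emph{Dudley's inequality} \citep[Corollary 2.2.8]{VW}. Let a separable process satisfy $\Pp(|Z_z-Z_{z'}|>a)\le2\exp\{-a^2/(2\Delta(z,z')^2)\}$ for a semimetric $\Delta$ with packing numbers $D(\cdot)$. Then $\E\sup_{\Delta(z,z')\le\zeta}|Z_z-Z_{z'}|$ is at most a universal multiple of $\int_0^\zeta\sqrt{\log D(a)}\,da$.

\item[(F4)] \emph{Jackson's theorem} \citep[Chapter 6]{Lorentz}. An $s$ times continuously differentiable function on a compact box is within $O(d^{-s})$, uniformly, of a polynomial of total degree at most $d$.
\end{itemize}

Every class to which we apply (F2) consists of distribution functions, so one entropy calculation is enough. The simplest example is $f_z=b(O)1\{(Q,\X)\le z\}$, with $B=|b|$.

\begin{auxlemma}\label{lem:df}
Let $f_z(O)=(m_O^+-m_O^-)((-\infty,z])$, where $m_O^\pm$ are measures on $\mathbb R^{k+1}$ that depend measurably on $O$ and have combined mass at most $B(O)$, with $\|B\|_2<\infty$. Then $\{f_z\}$ has polynomial bracketing numbers and is Donsker, and $\E\sup_z|\Gn f_z|\le A_k\|B\|_2$, where $A_k$ depends only on $k$.
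\end{auxlemma}

\begin{proof}
Scale so that $\|B\|_2=1$. Since brackets can be subtracted, it suffices to bracket $m=m^+$. The measure $\nu=\E[B\,m_O]$ has mass at most one. Using its marginal quantiles, cut each axis into $O(\zeta^{-2})$ intervals, each of which is a single point or has marginal mass at most $\zeta^2$. For a cell of the resulting grid, let $U$ and $U'$ be the intersection and the union of the orthants $(-\infty,z]$ over $z$ in the cell. Then $m_O(U)\le m_O((-\infty,z])\le m_O(U')$ on the cell, and
\[
\E[m_O(U'\setminus U)^2]\le\nu(U'\setminus U)\le(k+1)\zeta^2 .
\]
There are $O(\zeta^{-2(k+1)})$ cells, so (F2) applies.
\end{proof}

\subsection{The censoring weights}

\begin{proof}[Proof of Lemma \ref{lem:ident}]
By Assumption \ref{as:cens}, $\Pp(\delta=1\mid\X,T,Y(t))=K_t(Y(t))$ on $\{T=t\}$. By Assumption \ref{as:unconf}, $K_t(u)\ge\varepsilon\Pp(C(t)\ge u)$, so Assumption \ref{as:end} gives $K_t(Y(t))>0$ a.s.\ on $\{Y(t)\le\tau\}$. Hence
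\[
\E[w_t\phi_{t,z}\mid\X]=\Pp(T=t,\,Y(t)\le y\mid\X)\,1\{\X\le\x\}/\pi_t(\X),
\]
and the conditional probability equals $\pi_t(\X)F_t(y\mid\X)$ by Assumption \ref{as:unconf}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weight}]
Integrals and sums over $u$ are restricted to $u<y$. Let $N_*$, $J_*$, $M_*$ be the sums of $N_j$, $J_j$, $M_j$ over $j\ne i$, and write $\rho=\rho_i(y)$ and $\bar\ell=n^{-1}\int dM_*/\bar H$. Put $r(u)=\E J_j(u)$. By Assumption \ref{as:cens}, $\bar H(u)=r(u)(1-\Lambda\{u\})$.

Given all the $(T_j,Y_j)$, the censoring times of the arm are iid with law $G$, and each $J_j$ is predictable. Apply (F1) conditionally, with $h_j(u)=h(u)1\{Y_j>u\}/\bar H(u)$ for a bounded predictable $h$. It shows that $\int h\,dM_*/\bar H$ is centered and that
\begin{equation}\label{eq:iso}
\E\Big(\int\frac{h\,dM_*}{\bar H}\Big)^2=\int\frac{\E[h^2J_*]}{r}\,dc,\qquad\text{where } dc=d\Lambda/\bar H .
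\end{equation}
The same formula for a single unit gives, for attainable $y$ and $y'$,
\begin{equation}\label{eq:ell}
\E\ell(y)=0,\qquad\|\ell(y)\|_2^2=c(y),\qquad\|\ell(y)-\ell(y')\|_2^2=|c(y)-c(y')| .
\end{equation}
We also note that if $b$ is binomial$(a,q)$, then $\frac{a+1}{b+1}\binom ab=\binom{a+1}{b+1}$ yields
\begin{equation}\label{eq:binom}
\E\,\frac{(a+1)q}{b+1}=1-(1-q)^{a+1}\le1 .
\end{equation}

\emph{Step 1: an upper bound in mean.} Condition again on the $(T_j,Y_j)$, and consider the units $j\ne i$ of the arm. Let $y_1<\dots<y_{m-1}$ be their distinct outcomes below $y$, and set $y_0=-\infty$ and $y_m=y$. Among those with $Y_j\ge y_l$, let $a_l$ be the number with $C_j\ge y_{l-1}$ and $b_l$ the number with $C_j\ge y_l$. On $[y_{l-1},y_l)$ only censoring depletes the risk set, so \eqref{eq:rho} telescopes to
\[
\rho=\prod_{l=1}^m\frac{(a_l+1)q_l}{b_l+1},\qquad q_l=\frac{K(y_l)}{K(y_{l-1})} .
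\]
The variables $\min(C_j,y_{l-1})$ determine $a_l$ and the first $l-1$ factors. Given these variables, $b_l$ is binomial$(a_l,q_l)$. Applying \eqref{eq:binom} for $l=m,\dots,1$ gives $\E\rho\le1$.

\emph{Step 2: a pathwise lower bound.} Let $d\hat\Lambda=dN_*/(J_*+1)$. By the product formula in (F1) and the inequalities $a-1\ge\log a\ge1-1/a$,
\[
\rho-1\ge\log\rho=-\Lambda^c(-\infty,y)+\sum_u\log\frac{1-\Lambda\{u\}}{1-\hat\Lambda\{u\}}
\ \ge\ \int\frac{(\hat\Lambda-\Lambda)(du)}{1-\Lambda\{u\}}=:D .
\]
Thus $R=\rho-1-\bar\ell$ satisfies $R\ge D-\bar\ell$, while $\E R\le0$ by Step 1. Since $|R|=R+2\max(-R,0)$,
\[
\E|R|\le2\,\E|D-\bar\ell| .
\]

\emph{Step 3: a variance calculation.} Put $\kappa=nr/(J_*+1)$. As $d\hat\Lambda-d\Lambda=(dM_*-d\Lambda)/(J_*+1)$,
\[
n(D-\bar\ell)=\int\frac{(\kappa-1)\,dM_*}{\bar H}-\int\kappa\,dc .
\]
The count $J_*(u)$ is binomial$(n-1,r(u))$, so $\E\kappa\le1$ by \eqref{eq:binom}. This gives two bounds:
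\begin{align*}
\E[(\kappa-1)^2J_*]&\le\E[(\kappa-1)^2(J_*+1)]=nr\,\E\kappa-2nr+(n-1)r+1\le1,\\
\E[(\kappa-1)^2J_*]&\le\E[\kappa^2(J_*+1)]+\E J_*\le2nr .
\end{align*}
By Step 2 and \eqref{eq:iso},
\[
\sqrt n\,\E|R|\le2\Big(\int\min\Big\{2,\frac1{nr}\Big\}\,dc\Big)^{1/2}+\frac{2c(y)}{\sqrt n}.
\]
The right side tends to zero, because $c(y)<\infty$ and $r\ge\bar H$ is bounded away from zero. If $c(y)\le n$, it is at most $(2\sqrt2+2)\sqrt{c(y)}\le5\sqrt{c(y)}$. If $c(y)>n$, we use instead $\E|R|\le\E\rho+1+\E|\bar\ell|\le2+\sqrt{c(y)/n}\le3\sqrt{c(y)/n}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:km}]
Let $\mu(\cdot)=\E[w1\{(Q,\X)\in\cdot\}]$. This measure has mass at most one and is concentrated on points $(y',\x')$ with $y'$ attainable. Under $\mu$, the functions $\ell$ and $c$ are evaluated at $y'$. By \eqref{eq:ell} and Assumption \ref{as:mom},
\begin{equation}\label{eq:int}
\int\|\ell\|_2\,d\mu=\int\sqrt c\,d\mu<\infty .
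\end{equation}
The expected total variation of $M(du)/\bar H(u)$ on $u<y'$ is at most $2\int_{u<y'}G(du)/K(u+)\le2/K(y')$, and the $\mu$-integral of this bound is $2\E w^2<\infty$. Fubini's theorem therefore gives
\begin{equation}\label{eq:beta}
\beta_z=\int\phi_z\,\ell\,d\mu,\qquad\E\beta_z=0 .
\end{equation}

Put $\bar\ell_i(y)=n^{-1}\sum_{j\ne i}\ell_j(y)$. Since $\rho_i(\cdot)$ and $\bar\ell_i(\cdot)$ are independent of $O_i$, Lemma \ref{lem:weight}, \eqref{eq:int} and dominated convergence give
\begin{equation}\label{eq:L1}
\sqrt n\,\E\big[w_i|\hat\rho_i-1-\bar\ell_i(Q_i)|\big]=\int\sqrt n\,\E|\rho_i(y')-1-\bar\ell_i(y')|\,d\mu\to0 .
\end{equation}
Likewise $\sqrt n\,\E[w_i|\bar\ell_i(Q_i)|]\le\int\sqrt c\,d\mu$. Together these prove $\Pn[w|\hat\rho-1|]=\Op(n^{-1/2})$.

In view of \eqref{eq:beta}, \eqref{eq:L1} and $0\le\phi_z\le1/\varepsilon$, it remains to show that $\|U_n(\ell)\|_\W=\op(1)$, where
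\[
U_n(\ell)(z)=n^{-3/2}\sum_{i}\sum_{j\ne i}w_i\,\phi_z(Q_i,\X_i)\,\ell_j(Q_i)-\int\phi_z\;\Gn\ell\;d\mu .
\]
This expression is linear in $\ell$, and it makes sense for any jointly measurable family $h(y)$ of centered functions of $O$ with $\int\|h\|_2\,d\mu<\infty$. Bounding its two terms separately, as above,
\begin{equation}\label{eq:U}
\E\|U_n(h)\|_\W\le\frac2\varepsilon\int\|h\|_2\,d\mu .
\end{equation}
Given $\zeta>0$, let $A_l$ be the set of attainable $y$ with $(l-1)\zeta^2\le c(y)<l\zeta^2$. Pick a point $y_l$ in each nonempty $A_l$, and put $\tilde\ell(y)=\sum_{l\le m}1\{y\in A_l\}\ell(y_l)$. By \eqref{eq:ell} and \eqref{eq:int}, we can fix $m$ so large that $\int\|\ell-\tilde\ell\|_2\,d\mu\le2\zeta$. With $f_{l,z}=w\phi_z1\{Q\in A_l\}$,
\[
U_n(\tilde\ell)(z)=\frac1{\sqrt n}\sum_{l\le m}\Big(\Gn f_{l,z}\cdot\Gn\ell(y_l)-\Pn[f_{l,z}\,\ell(y_l)]\Big).
\]
This is $\Op(n^{-1/2})$ uniformly in $z$, by Lemma \ref{lem:df} and $\E[w|\ell(y_l)|]<\infty$. By \eqref{eq:U}, $\E\|U_n(\ell-\tilde\ell)\|_\W\le4\zeta/\varepsilon$ for every $n$. As $\zeta$ is arbitrary, the proof is complete.
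\end{proof}

\subsection{The propensity score}

\begin{proof}[Proof of Lemma \ref{lem:ps}]
Put $V=p(1-p)\ge\varepsilon^2$ and $\|h\|_V^2=\E[Vh(\X)^2]$. Let $e=(e_1,\dots,e_L)'$ be an orthonormal basis of $\mathcal P_L$ for this norm, and let $\Pi$ be the orthogonal projection onto $\mathcal P_L$.

The space $\mathcal P_L$ lies between the spaces of polynomials of total degree $d-1$ and $d$, for some $d\asymp L^{1/k}$. Since $vs/k>1$, (F4) provides $g_L\in\mathcal P_L$ with $\|\mathcal L^{-1}(p)-g_L\|_\infty=O(L^{-s/k})=O(1/n)$. The $j$th Legendre polynomial, normalized under the uniform law, is bounded by $\sqrt{2j+1}$, and $\sum_{j\le d}(2j+1)=(d+1)^2$. Expanding $h\in\mathcal P_L$ in products of these polynomials, the Cauchy--Schwarz inequality and Assumption \ref{as:X} give $\|h\|_\infty=O((d+1)^k)\|h\|_V$. Equivalently, $\sup_\x|e(\x)|=O(L)$. Hence $S=\Pn[e(T-p)]$ and $\hat\Sigma=\Pn[Vee']$ satisfy
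\[
\E|S|^2=L/n,\qquad\E|\hat\Sigma-\mathrm{Id}|^2\le\E[V^2|e|^4]/n=O(L^3/n).
\]

\emph{Step 1: locating the estimator.} Let $b_n=(nL^3)^{-1/2}$. Uniformly on the ball $|\theta-S|\le b_n$, we have $|\theta|^2=\Op(L/n)$ and $\|e'\theta\|_\infty^2=\Op(L^3/n)$. The first two derivatives of $\mathcal L$ are bounded, so, uniformly on the ball and on $\mathcal X$,
\begin{equation}\label{eq:taylor}
\mathcal L(g_L+e'\theta)=p+Ve'\theta+\Op(L^3/n).
\end{equation}
The gradient in $\theta$ of the log-likelihood of $g_L+e'\theta$ is therefore
\[
\Pn\big[e\{T-\mathcal L(g_L+e'\theta)\}\big]=S-\hat\Sigma\theta+\Op(L^4/n)=S-\theta+\op(b_n),
\]
where the last step uses $L^{11}=o(n)$. With probability tending to one, the gradient points strictly inward on the whole boundary of the ball. By concavity, a maximizer then exists and every maximizer lies in the ball. As $Lb_n$ and $L^3/n$ are both $o(n^{-1/2})$, \eqref{eq:taylor} gives $\hat p=p+Ve'S+\op(n^{-1/2})$ uniformly, and $\|\hat p-p\|_\infty^2=\op(n^{-1/2})$. Expanding $\pi_t/\hat\pi_t$, we obtain
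\begin{equation}\label{eq:sigma}
\|\hat\sigma-1-(p-t)e'S\|_\infty=\op(n^{-1/2}).
\end{equation}
In particular, $\|\hat\sigma-1\|_\infty=\op(1)$.

\emph{Step 2: reduction to a projection.} Put $Z_n(h)=\Gn[h(\X)(T-p)]$, so that $\E Z_n(h)^2=\|h\|_V^2$. By Lemma \ref{lem:ident}, $\E[w\phi_z(p-t)e]=\E[V\alpha_ze]$, which is the coefficient vector of $\Pi\alpha_z$. Since $\Pn w=\Op(1)$, \eqref{eq:sigma} gives, uniformly in $z$,
\[
\sqrt n\,\Pn[w\phi_z(\hat\sigma-1)]=Z_n(\Pi\alpha_z)+\Gn[w\phi_z(p-t)e]'S+\op(1).
\]
By Lemma \ref{lem:df}, each of the $L$ coordinates of $\Gn[w\phi_z(p-t)e]$ has expected supremum $O(L)$. The middle term is thus $\Op(L^2\sqrt{L/n})=\op(1)$, uniformly in $z$.

\emph{Step 3: removing the projection.} Polynomials are dense for $\|\cdot\|_V$, so $Z_n(\Pi\alpha_z)-Z_n(\alpha_z)\to0$ in $L_2$ for each $z$. The convergence is uniform in probability if $\W$ is totally bounded under $\Delta(z,z')=\|\alpha_z-\alpha_{z'}\|_V$ and both processes are asymptotically $\Delta$-equicontinuous.

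The function $\alpha_z(T-p)$ is the conditional distribution function of $(Y(t),\X)$ given $\X$, multiplied by a factor that is free of $z$ and bounded by $1/\varepsilon$. By Lemma \ref{lem:df}, $(\W,\Delta)$ has polynomial packing numbers and $Z_n(\alpha_z)$ is asymptotically equicontinuous.

For the other process, condition on $\X_1,\dots,\X_n$. Hoeffding's inequality bounds the conditional probability of $|Z_n(h)|>a$ by $2\exp(-2a^2/\Pn h^2)$. The event $|\hat\Sigma-\mathrm{Id}|\le1$ depends only on the covariates and has probability tending to one. On it,
\[
\Pn(\Pi\alpha_z-\Pi\alpha_{z'})^2\le2\varepsilon^{-2}\|\Pi(\alpha_z-\alpha_{z'})\|_V^2\le2\varepsilon^{-2}\Delta(z,z')^2 .
\]
So $Z_n(\Pi\alpha_z)$, whose paths are $\Delta$-continuous, satisfies (F3) conditionally, for a fixed multiple of $\Delta$. It is therefore asymptotically equicontinuous as well.
\end{proof}

\subsection{The main results}

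\begin{proof}[Proof of Lemma \ref{lem:rep}]
In \eqref{eq:product}, write
\[
\hat\rho\hat\sigma=1+(\hat\rho-1)+(\hat\sigma-1)+(\hat\rho-1)(\hat\sigma-1).
\]
The first three terms are handled by Lemmas \ref{lem:ident}, \ref{lem:km} and \ref{lem:ps}, respectively. For every $z$, the contribution of the last is at most
\[
\varepsilon^{-1}\|\hat\sigma-1\|_\infty\;\Pn[w|\hat\rho-1|]=\op(n^{-1/2})
\]
in absolute value. Hence $\sqrt n(\hat I_n^t-I^t)(z)=\Gn[\eta_t(z)+\alpha_{t,z}(T-p)]+\op(1)$ uniformly in $z$. Now subtract the two arms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
As functions of $z$, the terms $w\phi_z$, $\beta_z$ and $\alpha_z(T-p)$ are distribution functions of signed measures; for $\beta_z$ this is \eqref{eq:beta}. Their total variations are at most $w/\varepsilon$, $\int|\ell|\,d\mu/\varepsilon$ and $1/\varepsilon$. The first bound is square integrable by Assumption \ref{as:mom}, and the second by \eqref{eq:int} and Minkowski's integral inequality. By Lemma \ref{lem:df}, $\{\psi(z):z\in\W\}$ is Donsker. Lemma \ref{lem:rep} transfers the weak limit of $\Gn\psi$ to $\sqrt n(\hat I_n-I)$. Under $H_0$, $\E\psi=I=0$ on $\W$, which gives the stated covariance.
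\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tests}]
By the continuous mapping theorem, it suffices to show that $n\int_\W\hat I_n^2\,d(\hat H_n-H)=\op(1)$. The paths of $\sqrt n\hat I_n$ and of $C_\infty$ lie in the closed subspace of bounded Borel functions on $\W$. For a compact subset $\mathcal K$ of that space, the law of large numbers on a finite net gives $\sup_{f\in\mathcal K}|\int f^2\,d(\hat H_n-H)|\to0$ a.s. By tightness, $\mathcal K$ can be chosen so that $\sqrt n\hat I_n$ lies in any given neighborhood of $\mathcal K$ with limiting probability at least $1-\zeta$. Letting the neighborhood shrink, and then $\zeta\to0$, proves the claim.
\end{proof}

\end{document}
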